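# Robust Inventory Control: On the number of uncertainty budgets needed to benefit from distributional information

Claude

*Autonomous unpublished manuscript*

***Abstract*— Knowing the distribution of uncertain data helps one tune the budget of a robust formulation. Paschalidis and Kang tune a single budget for an $N$-period inventory problem with per-period quality of service constraints and orders fixed in advance. We determine how close budget tuning can come to the cheapest plan meeting these constraints, when violation probabilities are known exactly and the budget may change over time. Demands are independent and, after centering and scaling, share a symmetric bounded density on $[-1,1]$. The violation level is fixed below $1/2$. In the worst case, $\Theta(\ln^2N/\ln\ln N)$ budget changes are necessary and sufficient to come within a fixed factor (any factor above 1 for unimodal densities, a sufficiently large one otherwise). For a factor $\rho\to\infty$ with $\rho=N^{o(1)}$, the number is asymptotic to $\ln^2N/(4\ln\rho\,\ln(\rho\ln N))$. When the demand ranges come in random order, the worst loss with $K$ budgets on consecutive blocks of periods has, at any fixed confidence level, exact order $N^{3/(5\cdot4^K-2)}$. The lower bounds hold even if increases of the budget are free.**

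***Index Terms*— Robust optimization, Budget of uncertainty, Inventory control, Quality-of-Service, Lower bounds.**

## I. Introduction

A robust formulation can be conservative for two reasons. Its uncertainty set may be too large, or it may have the wrong shape. Better probability bounds address only the first. In this paper we measure the conservatism that remains in an inventory problem once the probability bounds are exact.

Bertsimas and Sim [1] control the size of the uncertainty set by a *budget* $\Gamma$, the number of coefficients that may deviate from their means. They bound the constraint violation probability using only independence, symmetry, and the ranges of the data.

Paschalidis and Kang [2] (see also [3]) sharpen this bound when the distributions are known. They apply their bounds to an inventory problem with *Quality of Service (QoS)* constraints, argue for one budget shared by all periods, and report savings of up to 54% from tuning it. Bertsimas and Thiele [4], who use shortage costs in place of QoS constraints, give each period its own budget and require the budgets to be non-decreasing in time.

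Later work has improved the tuning. Li and Floudas [5] iterate between a priori and a posteriori bounds. Bertsimas, den Hertog, and Pauphilet [6] derive both kinds of bound for general uncertainty sets. Lam and Qian [7] select a point on the path of robust solutions by validation and prove asymptotic optimality relative to that path. On the question of shape, the norm associated with a budget is compared with the Euclidean norm by Bertsimas, Pachamanova, and Sim [8] and by Gotoh and Uryasev [9]. The best distortion in dimension $N$ has order $N^{1/4}$. To our knowledge, none of this work determines how many budgets a multi-period problem needs.

We answer this question for the model of [2], with a common symmetric bounded density for the scaled demand errors and a fixed violation level below $1/2$. The planner knows the exact violation probabilities and chooses the budgets after seeing the problem data. Our lower bounds therefore apply to every tuning method. We obtain two results.

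The first concerns worst-case data. To stay within a fixed factor of the optimal cost, the budget may have to *decrease* $\Omega(\ln^2N/\ln\ln N)$ times, whereas the budgets of [2] and [4] never decrease. This many changes also suffice when the factor exceeds a threshold, which is 1 for unimodal densities. For factors that grow subpolynomially we find the leading constant as well.

The second concerns data in random order. This covers the test instances of [2], where every period is generated by the same random rule. With $K$ budgets on consecutive blocks, the worst loss at a fixed confidence level has exact order $N^{1/6},N^{1/26},N^{1/106},\dots$ for $K=1,2,3,\dots$. The constants do not depend on $K$, so about $\log_4\ln N$ budgets are necessary and sufficient for a bounded loss.

Section II sets up the model and bounds the budget that each period requires. Sections III and IV treat worst-case and randomly ordered data, respectively. Section V concludes.

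## II. An Inventory Problem with Time-Varying Budgets

### A. Demand Model and Robust Problem

As in [2], the demand in period $k=1,\dots,N$ is $\overline w_k+\hat w_k\eta_k$, where $\overline w_k>\hat w_k>0$. We call $\hat w_k$ the *width* of period $k$. The initial inventory is zero, the orders $u_k\ge0$ are fixed in advance, and unmet demand is backlogged. The ordering cost $c\ge0$, the holding cost $h>0$, and the violation level $\epsilon\in(0,1/2)$ are fixed. The following assumption holds throughout.

**Assumption A** *The $\eta_k$ are independent and have a common symmetric density on $[-1,1]$, bounded by a constant $F$.*

The triangle, uniform, and reverse-triangle distributions used in [2] all qualify. Constants in asymptotic notation may depend on $\epsilon$, $F$, and $c/h$.

Let $S_k=\sum_{j\le k}\hat w_j\eta_j$, and describe a plan by its safety stocks $y_k=\sum_{j\le k}(u_j-\overline w_j)$. The inventory at the end of period $k$ is $y_k-S_k$, so the expected value of the objective of [2] is

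$$J(\mathbf y)=c\Big(\sum_{k}\overline w_k+y_N\Big)+h\sum_{k}y_k. \tag{1}$$

Let $q_k=\min\{t: P[S_k>t]\le\epsilon\}$. The QoS requirement is $y_k\ge q_k$ for all $k$. Since $q_k\ge q_{k-1}-\hat w_k$, the plan $\mathbf y=\mathbf q$ has nonnegative orders, and it is the cheapest plan meeting the requirement.

The protection that a budget $\Gamma\ge0$ provides in period $k$ is

$$M_k(\Gamma)=\max\Big\{\sum_{j\le k}\hat w_jz_j:\ 0\le z_j\le1,\ \sum_{j\le k}z_j\le\Gamma\Big\}.$$

This function is non-decreasing in $k$ and $\Gamma$, and continuous and concave in $\Gamma$. With $s_k=(\sum_{j\le k}\hat w_j^2)^{1/2}$, we have

$$M_k(\Gamma)\le\min\Big\{\sqrt\Gamma\,s_k,\ \sum_{j\le k}\hat w_j\Big\}. \tag{2}$$

Given budgets $\Gamma_1,\dots,\Gamma_N$, the *robust problem* minimizes (1) subject to $y_k\ge M_k(\Gamma_k)$ and $u_k\ge0$ for all $k$. Its solution is the componentwise least feasible plan,

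$$y_k=\max_{j\le k}\Big\{M_j(\Gamma_j)-\sum_{j<i\le k}\overline w_i\Big\}. \tag{3}$$

For non-decreasing budgets, $y_k=M_k(\Gamma_k)$. For a constant budget this is the plan of [2]. The objective value reported there adds to (1) a plan-independent term lying between $0$ and $h\sum_kM_k(\Gamma)$.

A budget sequence is *admissible* if the plan (3) satisfies $\mathbf y\ge\mathbf q$. Its *ratio* is $J(\mathbf y)/J(\mathbf q)$. A *change* is an index $k$ with $\Gamma_{k+1}\ne\Gamma_k$, and a *decrease* is one with $\Gamma_{k+1}<\Gamma_k$. The budgets

$$\gamma_k=\min\{\Gamma:M_k(\Gamma)\ge q_k\}$$

have ratio 1, but they may change in every period.

### B. Bounds on the Required Budgets

Let $\lambda=\sqrt{2\ln(1/\epsilon)}>1$ and $\alpha=(1/2-\epsilon)/(\sqrt2F)<1$. Let $\chi=1$ if the density is unimodal and $\chi=\lambda/\alpha$ otherwise. We use the following theorem of Rudelson and Vershynin [10]: if independent random variables $\eta_j$ have densities bounded by $F$, then $\sum_j\beta_j\eta_j$ has density at most $\sqrt2F/\|\boldsymbol\beta\|_2$.

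**Lemma II.1** *There is a constant $C_0\ge\lambda^2$, depending only on $\epsilon$ and $F$, such that for all $k$:*

*(a) $\alpha s_k\le q_k\le\lambda s_k$, and $\max_{j\le k}q_j\le\chi q_k$.*

*(b) $\gamma_k\le\lambda\sqrt k$.*

*(c) $\gamma_k^2\le C_0\sum_{j\le k}q_j\big/\max_{j\le k}q_j$.*

*Proof:* (a) The density bound gives $1/2-\epsilon\le\sqrt2Fq_k/s_k$, and Hoeffding's inequality gives $q_k\le\lambda s_k$. Since $s_k$ increases, the second claim follows with $\chi=\lambda/\alpha$. In the unimodal case $S_{k-1}$ is symmetric and unimodal, because convolution preserves this class. Hence $P[|S_{k-1}+x|\le t]\le P[|S_{k-1}|\le t]$ for all $x$ and $t$, and so $q_k\ge q_{k-1}$.

(b) We recall the bound of [1]. By LP duality, $M_k(\Gamma)=t\Gamma+\sum_{j\le k}(\hat w_j-t)^+$ for some $t\ge0$. Let $I\subseteq\{1,\dots,k\}$. The event $\sum_{j\in I}\hat w_j\eta_j>M_k(\Gamma)$ is empty if $t=0$, and otherwise it implies $\sum_{j\in I}\min\{\hat w_j/t,1\}\eta_j>\Gamma$. By Hoeffding's inequality,

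$$P\Big[\sum_{j\in I}\hat w_j\eta_j>M_k(\Gamma)\Big]\le e^{-\Gamma^2/(2|I|)}. \tag{4}$$

Now take $I=\{1,\dots,k\}$.

(c) Let $\vartheta=\epsilon/(4F)<1/4$ and $I=\{j\le k:s_j>\vartheta s_k\}$. Write $S_k=S'+S''$, where $S'$ collects the terms in $I$. The other indices form an initial segment whose widths have Euclidean norm at most $\vartheta s_k$. Thus $E|S''|\le\vartheta s_k$, and $S'$ has density at most $2F/s_k$. For $\Gamma^2=2|I|\ln(2/\epsilon)$, inequality (4) gives

$$P[S_k>M_k(\Gamma)]\le P[S'>M_k(\Gamma)]+\frac{2F}{s_k}E|S''|\le\epsilon .$$

Hence $\gamma_k\le\Gamma$. Finally, $|I|\le\sum_{j\le k}s_j/(\vartheta s_k)$, and (a) yields the claim with $C_0=2\lambda\ln(2/\epsilon)/(\alpha\vartheta)$. ∎

By (a), the ellipsoidal plan $y_k=\lambda s_k$ always costs at most $(\lambda/\alpha)J(\mathbf q)$. The losses studied below are therefore due to the budgeted formulation.

A simple example shows how the distortion in [8], [9] enters. Give all periods width $N^{-2}$, except for a burst of $g=\lfloor\alpha\sqrt{\lfloor N/2\rfloor}\rfloor$ periods of width 1 following period $\lfloor N/2\rfloor$. Let $\overline w_k=2\hat w_k$. The first half of the horizon forces the budget up to $g$. Unless the budget then decreases, the plan holds $g$ units after the burst, although $O(\sqrt g)$ suffice. The ratio is $\Omega(N^{1/4})$, and by (2) and Lemma II.1 the constant budget $\lambda\sqrt N$ never does worse than this order. Our question is how often such a conflict can be repeated within one horizon.

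## III. Worst-Case Data

### A. The Number of Budget Changes

Let $K_{\rm ch}(N,\rho)$ be the least $K$ such that every $N$-period instance has an admissible budget sequence with ratio at most $\rho$ and fewer than $K$ changes. Define $K_{\rm dec}(N,\rho)$ in the same way, counting only decreases. Then $K_{\rm dec}\le K_{\rm ch}$. We write $L=\ln N$.

**Theorem III.1** *Let Assumption A hold and let $N\to\infty$.*

*(a) For every fixed $\rho>\chi$, both $K_{\rm dec}(N,\rho)$ and $K_{\rm ch}(N,\rho)$ are $\Theta(L^2/\ln L)$, with constants depending also on $\rho$.*

*(b) If $\rho\to\infty$ and $\ln\rho=o(L)$, both are*

$$(1+o(1))\,\frac{L^2}{4\ln\rho\,\ln(\rho L)}. \tag{5}$$

Inverting (5) shows how slowly additional budgets reduce the loss.

**Corollary III.2** *Let $K\to\infty$ with $K=o((L/\ln L)^2)$. The best ratio attainable with fewer than $K$ changes is $N^{(1+o(1))/(2\sqrt K)}$ in the worst case. The same holds for decreases.*

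*Proof:* Fix a small $\delta>0$ and apply part (b) with $\ln\rho=(1\pm\delta)L/(2\sqrt K)$. Then $\ln(\rho L)\sim\ln\rho$, so (5) is asymptotic to $K/(1\pm\delta)^2$. ∎

The next two subsections prove the theorem.

### B. An Instance that Forces Many Decreases

The instance consists of phases. Within a phase, ever shorter bursts push the affordable budget down step by step. The next phase has enough variance to hide all earlier bursts, which sends the required budget back up. It is also shorter, so that every burst has the same weight in the cost.

**Proposition III.3** *Let $R\ge2/\alpha$ be an integer, $W=\lceil2LR\rceil$, and $m=\lfloor L/\ln W\rfloor-6$, and suppose $m\ge2$. There are an $N$-period instance and an integer*

$$B\ge\frac{m(m-1)\ln W}{4\ln R}$$

*such that, for every $\delta\in(0,1)$, each admissible sequence with at most $(1-\delta)B$ decreases has ratio at least $\delta\alpha hR/(8c+14\lambda h)$.*

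*Proof:* Put $A=\alpha R/2\ge1$ and $V=W^{m+6}\le N$. For $i=1,\dots,m$ let

$$Q_i=W^i,\qquad \ell_i=\frac{V}{Q_i},\qquad D_i=\Big\lfloor\frac{\ln\ell_i}{2\ln R}\Big\rfloor-2,\qquad g_{ij}=R^{D_i+2-j}\quad(0\le j\le D_i).$$

Since $\ell_i\ge W^6$, we have $1\le D_i\le L-2$. Also $R^2\le g_{ij}\le\sqrt{\ell_i}$. Let $B=\sum_iD_i$. The inequality $D_i\ge(m-i)\ln W/(2\ln R)$ gives the stated bound on $B$.

*The instance.* Phase $i$ consists of stretch 0, burst 1, stretch 1, ..., burst $D_i$, stretch $D_i$, in this order.

- Stretch $j$ has $\ell_i$ periods of width $2^{-j}Q_i/\sqrt{\ell_i}$.
- Burst $j$ has $g_{ij}$ periods of width $AQ_i/g_{ij}$.

Phase $i$ has at most $(D_i+2)\ell_i$ periods, so all phases together have at most $2LV/W\le N$. Fill the horizon by placing periods of width $N^{-2}$ before phase 1.

The widths in phase $i$ sum to at most $2Q_i\sqrt{\ell_i}+D_iAQ_i\le3V/\sqrt{\ell_i}$. Hence $\sum_k\hat w_k\le1+6V/W^3\le V$. Call the period just before a burst a *checkpoint*. Set $\overline w_k=V$ at the $B$ checkpoints and $\overline w_k=2\hat w_k$ elsewhere. By (2) and (3), $y_k=M_k(\Gamma_k)$ at every checkpoint.

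*The optimal cost.* The squared widths in phase $i$ sum to at most $(4/3+2A^2/R^2)Q_i^2\le2Q_i^2$. Thus $s_k\le2Q_i$ throughout phase $i$, while $s_k\ge Q_i$ from the end of its stretch 0 onward. It follows that $\sum_kq_k\le1+\sum_i3D_i\ell_i\cdot2\lambda Q_i\le7\lambda BV$. Also $\sum_k\overline w_k+q_N\le(B+3)V$. Therefore

$$J(\mathbf q)\le(4c+7\lambda h)BV. \tag{6}$$

*The forced budgets.* Let $k$ be the checkpoint before burst $j$ of phase $i$. The bursts of earlier phases have total width at most $2LAQ_i/W\le\alpha Q_i/2$. Every other width up to period $k$ is at most $AQ_i/g_{i,j-1}$. Admissibility gives

$$\alpha Q_i\le q_k\le M_k(\Gamma_k)\le\frac{\alpha Q_i}2+\frac{\Gamma_kAQ_i}{g_{i,j-1}},$$

so $\Gamma_k\ge g_{i,j-1}/R=g_{ij}$.

Suppose the budget does not decrease between $k$ and the end of stretch $j$. Then it covers all of burst $j$ throughout that stretch, which incurs a holding cost of at least $h\ell_iAQ_i=hAV$. The $B$ time intervals obtained in this way share only endpoints, so each decrease affects at most one of them. Hence $J(\mathbf y)\ge\delta BhAV$. Dividing by (6) completes the proof. ∎

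*Proof of the lower bounds in Theorem III.1:* Fix $\delta\in(0,1)$ and let $R$ be the least integer exceeding $(8c+14\lambda h)\rho/(\delta\alpha h)$. In both regimes $\ln W\sim\ln(\rho L)=o(L)$, so $m\sim L/\ln W$. Proposition III.3 gives

$$K_{\rm dec}(N,\rho)\ge(1-\delta-o(1))\frac{L^2}{4\ln R\,\ln(\rho L)}.$$

In (a), $R$ is constant. In (b), $\ln R\sim\ln\rho$, and we let $\delta\to0$. ∎

### C. A Matching Choice of Budgets

We use the familiar doubling rule of resetting the budget whenever the protection has grown by a given factor. A direct count gives $O(L^2)$ resets. The saving comes from the fact that the widths which cause a reset remain in all later constraints, where they limit how far the budget can rise again.

**Proposition III.4** *Let $R,\tau>1$ and $f\in(0,1]$, and let $W=\tau^p$ for an integer $p\ge1$. Let $t$ be the least positive integer with $R^{t-1}(R-1)\ge1$. Put $L_f=\ln(N/f)$ and $C'=\ln(\sqrt{C_0}/\alpha^2)$. Every instance has an admissible sequence with ratio at most $R\tau(\chi+f)$ whose number of constant pieces is at most*

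$$\frac{L_f^2}{4\ln R\ln W}+\frac{L_f}{2\ln R}+\Big(1+\frac{L_f}{\ln W}\Big)\Big(2+\frac{\ln W+C'}{\ln R}\Big)+\Big(1+\frac{L_f}{\ln\tau}\Big)\Big(1+t+\frac W{R-1}\Big). \tag{7}$$

*Proof:* Scale the demands so that $\sum_kq_k=N$, and let $\tilde q_k=\max\{f,q_1,\dots,q_k\}\in[f,N]$. *Epoch* $e\ge0$ consists of the periods with $f\tau^e\le\tilde q_k<T_e:=f\tau^{e+1}$. There are at most $1+L_f/\ln\tau$ nonempty epochs. In epoch $e$,

$$\gamma_k\le G_e:=\sqrt{C_0N/(f\tau^e)}.$$

This follows from Lemma II.1(b) if $\tilde q_k=f$, and from Lemma II.1(c) otherwise.

*The budgets.* A piece starting at period $a$ of epoch $e$ uses the largest $\Gamma\le G_e$ with $M_a(\Gamma)\le T_e$. It continues while $k$ is in epoch $e$ and $M_k(\Gamma)\le RT_e$. The next piece starts at the first period where either condition fails.

Throughout the piece, either $\Gamma=G_e\ge\gamma_k$ or $M_k(\Gamma)\ge M_a(\Gamma)=T_e>q_k$. So the sequence is admissible. Moreover $M_k(\Gamma_k)\le R\tau\tilde q_k$, and hence $y_k\le R\tau\tilde q_k$ by (3). Since $\sum_k\tilde q_k\le(f+\chi)N$ and $\tilde q_N=\max_kq_k\le\chi q_N$, the ratio is at most $R\tau(\chi+f)$.

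*Interrupted pieces.* Call a piece *interrupted* if it is not the last in its epoch. For such a piece $d$, write $\Gamma(d)$ for its budget and $T(d)$ for the level $T_e$ of its epoch. Let $a_d$ be its first period and $b_d$ the first period of the next piece. Then

$$M_{a_d}(\Gamma(d))\le T(d),\qquad M_{b_d}(\Gamma(d))>RT(d). \tag{8}$$

Put $\theta(d)=T(d)/\Gamma(d)$, and call $\lfloor\log_R\theta(d)\rfloor$ the *class* of $d$. We draw three consequences from (8).

1. By concavity, $M_{b_d}(\Gamma(d)/R)>T(d)$, so the next budget is below $\Gamma(d)/R$. Classes therefore increase strictly within an epoch.
2. By (2) and $s_{b_d}\le T(d)/\alpha$, we have $\Gamma(d)\ge\alpha^2$.
3. Restricting a maximizer for $M_{b_d}(\Gamma(d))$ to $(a_d,b_d]$ gives a vector $\mathbf z^d$ with entries in $[0,1]$, $\|\mathbf z^d\|_1\le\Gamma(d)$, and $\hat{\mathbf w}'\mathbf z^d>(R-1)T(d)$. These vectors have disjoint supports.

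For $0\le i\le L_f/\ln W$, let *window* $i$ consist of epochs $ip,\dots,ip+p-1$. Levels in a window differ by a factor of at most $W$. An interrupted piece is a *repeat* if an earlier interrupted piece in its window has the same class.

*Counting non-repeats.* In window $i$ we have $\alpha^2\le\Gamma(d)\le G_{ip}$. The number of classes occurring there is thus at most

$$2+\frac{\frac12(L_f-i\ln W)+\ln W+C'}{\ln R}.$$

Summing over $i$ gives at most the first three terms of (7).

*Counting repeats.* Suppose an epoch has $t+n$ repeats with $n\ge W/(R-1)$, and let $d$ be the first. By consequence 1, the last $n$ have distinct classes, each exceeding that of $d$ by at least $t$. For each of them choose an interrupted piece $d'$ of the same class in an earlier epoch of the window. Then $(R-1)\theta(d')\ge(R-1)R^{t-1}\theta(d)\ge\theta(d)$.

The sum $\mathbf z$ of these $n$ vectors $\mathbf z^{d'}$ has entries in $[0,1]$ and is supported in $[1,a_d]$. By consequence 3,

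$$\hat{\mathbf w}'\mathbf z>\frac{n(R-1)T(d)}W\ge T(d),\qquad \hat{\mathbf w}'\mathbf z>\sum_{d'}(R-1)\theta(d')\Gamma(d')\ge\theta(d)\|\mathbf z\|_1 .$$

Multiplying $\mathbf z$ by $\min\{1,\Gamma(d)/\|\mathbf z\|_1\}$ now shows that $M_{a_d}(\Gamma(d))>T(d)$, contradicting (8). Each epoch therefore has at most $t+W/(R-1)$ repeats. Together with the last piece of each epoch, they account for the fourth term of (7). ∎

*Proof of the upper bounds in Theorem III.1:* For (a), fix $R,\tau,f$ with $R\tau(\chi+f)\le\rho$, and choose $W=\Theta(\sqrt L)$. Then (7) is $O(L^2/\ln L)$.

For (b), fix $\delta\in(0,1/4)$ and let $H=L/\ln(\rho L)$, which tends to infinity. The quantity (5) is asymptotic to $LH/(4\ln\rho)$. Take $f=1$, $\tau=\rho^\delta$, and $R=\rho^{1-2\delta}$. Let $W$ be the largest power of $\tau$ not exceeding $RH^{1-\delta}$. For large $N$ the ratio is at most $\rho$, we have $t=1$, and

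$$\ln(\rho L)\ge\ln W\ge(1-3\delta)\ln(\rho H)=(1-3\delta-o(1))\ln(\rho L).$$

The first term of (7) is thus at most (5) divided by $(1-2\delta)(1-3\delta)$. The second and third terms are $O(L/\ln\rho)$, and the fourth is $O(LH^{1-\delta}/(\delta\ln\rho))$. These three terms are negligible because $H\to\infty$. Let $\delta\to0$. ∎

## IV. Randomly Ordered Data

### A. The Loss with $K$ Budgets

The instance of Subsection III-B relies on a careful ordering of the periods. We now let the widths be *exchangeable*, which covers both i.i.d. widths and arbitrary widths in uniformly random order. The data are drawn independently of the $\eta_k$ and are revealed before the budgets are chosen. Probabilities in this section refer to the draw of the data. Let

$$a_K=\frac{5\cdot4^K-2}{3},\qquad\text{so that}\quad a_1=6,\ a_2=26,\ a_3=106.$$

**Theorem IV.1** *Let Assumption A hold and fix $\delta\in(0,1)$. There are constants $C_1,C_2>0$, depending only on $\delta,\epsilon,F$, and $c/h$, such that the following hold for all $N,K\ge1$.*

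*(a) If the widths are exchangeable, then with probability at least $1-\delta$ some admissible sequence with fewer than $K$ changes has ratio at most $C_2N^{1/a_K}$. The times at which it may change depend only on $N$ and $K$.*

*(b) There is a width distribution, depending on $N$ and $K$, for which i.i.d. widths and $\overline w_k=2\hat w_k$ have the following property with probability at least $1-\delta$: every admissible sequence with fewer than $K$ decreases has ratio at least $C_1N^{1/a_K}$.*

In particular, a bounded ratio can be guaranteed at confidence $1-\delta$ if and only if $K\ge\log_4\ln N-O(1)$.

We use a standard fact about sampling without replacement (see Serfling [11]). If nonnegative numbers $\xi_1,\dots,\xi_n$ are listed in uniformly random order, the averages $\bar\xi_k$ of the first $k$ form a reverse martingale. Doob's inequalities give, for $x,m>0$,

$$P\Big[\max_k\bar\xi_k>x\Big]\le\frac{\bar\xi_n}x,\qquad P\Big[\max_{m<k\le n}|\bar\xi_k-\bar\xi_n|>x\Big]\le\frac{\sum_j\xi_j^2}{nmx^2}. \tag{9}$$

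### B. Budgets on Predetermined Blocks

The next lemma bounds the protection that results from serving a whole block with one budget.

**Lemma IV.2** *Let the widths be exchangeable, let $0<m<n\le N$ with $n$ an integer, and let $\Gamma^*=\max_{m<k\le n}\gamma_k$. Conditionally on the multiset of the first $n$ widths, $E[M_n(\Gamma^*)]\le6\lambda s_n\sqrt{n/m}$.*

*Proof:* Fix $x>0$ and put $T=xs_n\sqrt{n/m}$. We claim that $P[M_n(\Gamma^*)>T]\le8\lambda^2/x^2$. This is clear if $\sum_{j\le n}\hat w_j\le T$. Otherwise, before ordering the widths, choose $\Gamma$ with $M_n(\Gamma)=T$ and a corresponding maximizer $\mathbf z$.

Apply the second inequality of (9) to the numbers $z_j\hat w_j$, and the first to the numbers $\hat w_j^2$. Except with probability $(4+4\lambda^2)/x^2$, every $k\in(m,n]$ satisfies

$$M_k(\Gamma)\ge\sum_{j\le k}z_j\hat w_j\ge\frac{kT}{2n}\ge\frac{xs_n}2\sqrt{\frac kn}\ge\lambda s_k\ge q_k .$$

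In that case $\Gamma^*\le\Gamma$, which proves the claim. Finally, $\int_0^\infty\min\{1,8\lambda^2/x^2\}\,dx\le6\lambda$. ∎

*Proof of Theorem IV.1(a):* Condition on the multiset of all widths and scale so that $s_N=1$. Let $\rho=N^{1/a_K}$, and define

$$n_j=N\,4^{-j}\rho^{-2(4^j-1)/3},\qquad r_j=\sqrt{n_j/n_{j+1}}=2\rho^{4^j}.$$

Then

$$(n_j/N)^{3/2}r_j=2\rho\,8^{-j},\qquad n_K=4^{-K}\rho^{4^K}\le r_{K-1}^4. \tag{10}$$

For $0\le j\le K-2$, block $j$ consists of the periods in $(n_{j+1},n_j]$. Block $K-1$ consists of the periods up to $n_{K-1}$. On each nonempty block use the largest $\gamma_k$ in that block. This sequence is admissible.

Consider a nonempty block $j$. Let $n=\lfloor n_j\rfloor$ and $Y_j=M_n(\Gamma_n)$. We have $E[s_n]\le\sqrt{n_j/N}$. In block $K-1$, the periods $k\le n_K$ require a budget of at most $\lambda\sqrt{n_K}$, and $M_n(\lambda\sqrt{n_K})\le\lambda r_{K-1}s_n$ by (2) and (10). Together with Lemma IV.2, this gives for every block

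$$E[Y_j]\le7\lambda r_j\sqrt{n_j/N}.$$

We must also account for stock left over after a decrease. For $k<2n$, each term of (3) coming from block $j$ is at most $Y_j$. For $k\ge2n$, by (2) and $\overline w_i>\hat w_i$, it is at most

$$Z_j=\sum_{i\le n}(\hat w_i-\hat w_{n+i}).$$

Set $Z_j=0$ if $2n>N$. The summands of $Z_j$ are orthogonal by exchangeability, so $E|Z_j|\le\sqrt{2n_j/N}\le\sqrt2\cdot2^{-j}$. Using (10),

$$E\Big[\sum_ky_k\Big]\le\sum_j\big(2n_jE[Y_j]+N\,E|Z_j|\big)\le35\lambda\rho N .$$

Hence $\sum_ky_k\le70\lambda\rho N/\delta$ with probability at least $1-\delta/2$.

The squared widths of the last $\lfloor\delta N/4\rfloor$ periods have expected sum at most $\delta/4$. With probability at least $1-\delta/2$ their sum is at most $1/2$, and then $\sum_kq_k\ge\alpha\delta N/(4\sqrt2)$. Finally, $y_N\le\sum_k\overline w_k$, so the ordering cost is at most twice that of $\mathbf q$. On both events the ratio is at most $400\lambda\rho/(\alpha\delta^2)$. ∎

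### C. A Matching Width Distribution

We use $K$ rare widths, each of which creates a conflict at its own time scale.

*Proof of Theorem IV.1(b):* Let $R=N^{1/a_K}/2$. Every admissible sequence has ratio at least 1, so by decreasing $C_1$ we may assume that $R$ exceeds any given constant. All constants below are independent of $N$ and $K$. Put $\beta=\alpha\delta/16$, and now let

$$r_j=R^{4^j},\qquad n_j=NR^{-2(4^j-1)/3},\qquad k_j=\lfloor n_j\rfloor .$$

Then $n_j/n_{j+1}=r_j^2$, and

$$r_jn_j^{3/2}=RN^{3/2},\qquad\sqrt{n_K}=2^{a_K/2}r_{K-1}^2\ge2^Kr_{K-1}^2. \tag{11}$$

For $j=0,\dots,K-1$, a period has *type* $j$ and width $v_j$ with probability $p_j$, where

$$v_j=\beta2^{-j}\sqrt{n_{j+1}},\qquad p_j=2^j/n_{j+1}.$$

Otherwise it has width $v_K=1$. For large $R$, (11) gives $\sum_jp_j\le1$ and $v_0\ge\dots\ge v_K$. Note that $p_jv_j=\beta/\sqrt{n_{j+1}}$ and $p_jv_j^2=\beta^22^{-j}$. Let $g_j=p_jn_j=2^jr_j^2$. Consider four events.

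1. *For all $k$, $\sum_{i\le k}\hat w_i\le2k$.* By (9) applied to $\hat w_i-1$, this fails with probability at most $\sum_jp_jv_j\le R^{-2}$.
2. *$s_N^2\le12N/\delta$.* Since $E[\hat w_1^2]\le3$, this fails with probability at most $\delta/4$.
3. *For every $j<K$, none of the first $k_{j+1}$ periods has a type below $j$, and those of type $j$ have total width at most $\alpha\sqrt{k_{j+1}}/2$.* The first requirement fails with probability at most $\sum_j2^j/r_j^2=O(R^{-2})$. The total width in the second has mean at most $\beta\sqrt{k_{j+1}}$ and variance at most $\beta^22^{-j}k_{j+1}$. By Chebyshev's inequality, the second requirement fails with probability at most $\sum_j16\beta^22^{-j}/\alpha^2\le\delta/8$.
4. *For every $j<K$, at least $g_j/8$ of the first $\lfloor n_j/4\rfloor$ periods have type $j$.* By Chebyshev's inequality, this fails with probability $O(\sum_j1/g_j)=O(R^{-2})$.

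For large $R$, all four hold with probability at least $1-\delta$. Assume that they do. Events 1 and 2 give

$$J(\mathbf q)\le6cN+h\lambda\sqrt{12/\delta}\,N^{3/2}. \tag{12}$$

Take an admissible sequence with fewer than $K$ decreases. The $K$ intervals $(k_{j+1}/2,\,k_j/2]$ are disjoint, so the sequence is non-decreasing on one of them. Fix that $j$ and write $k=k_{j+1}$.

All widths are at least 1, so $y_k\ge q_k\ge\alpha\sqrt k$. By event 1, a period $i\le k/2$ contributes a term of at most $2i-2(k-i)\le0$ to (3). Hence some $i\in(k/2,k]$ has $M_i(\Gamma_i)\ge\alpha\sqrt k$. By event 3, $M_i(\Gamma_i)\le\alpha\sqrt k/2+\Gamma_iv_{j+1}$. Therefore

$$\Gamma_i\ge\frac{\alpha\sqrt{n_{j+1}}}{4v_{j+1}}\ge\frac{\alpha g_j}4 .$$

The last step uses (11) if $j=K-1$, and $\sqrt{n_{j+1}}/v_{j+1}=2^{j+1}r_j^4/\beta$ otherwise.

Since $i\le n_j/4$, the budget remains at least $\alpha g_j/4$ on $[n_j/4,\,k_j/2]$, which contains at least $n_j/5$ periods. By event 4, each of these periods has a safety stock of at least $\alpha g_jv_j/8=\alpha\beta r_j\sqrt{n_j}/8$. By (11),

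$$J(\mathbf y)\ge h\alpha\beta RN^{3/2}/40.$$

Comparison with (12) completes the proof. ∎

### D. A Fixed Bounded Width Distribution

The distribution just constructed spreads over more and more scales as $N$ grows. For a fixed bounded distribution, one budget loses only a constant factor, which exact tuning cannot remove.

**Proposition IV.3** *Let the pairs $(\overline w_k,\hat w_k)$ be i.i.d. from a fixed distribution with bounded support. The ratio of the best admissible constant budget tends to $3/2$ almost surely.*

*Proof:* Let $b$ be the essential supremum of $\hat w_1$. By the strong law and Lindeberg's central limit theorem, almost surely $q_k\sim\mu\sqrt k$ for a constant $\mu>0$. Fix $b'\in(0,b)$ and $\delta\in(0,1)$. For large $N$, the first $\lfloor\delta N\rfloor$ periods contain more than $\lambda\sqrt N$ widths above $b'$. Thus $b'\Gamma\le M_k(\Gamma)\le b\Gamma$ whenever $k\ge\delta N$ and $\Gamma\le\lambda\sqrt N$.

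By Lemma II.1(b), it follows that $q_k/b\le\gamma_k\le q_k/b'$ for $k\ge\delta N$, while $\gamma_k\le\lambda\sqrt{\delta N}$ for smaller $k$. Since $b'$ and $\delta$ are arbitrary, the best constant budget $\Gamma=\max_k\gamma_k$ satisfies $b\Gamma\sim\mu\sqrt N$, and $\sum_ky_k\sim\mu N^{3/2}$. On the other hand, $\sum_kq_k\sim\frac23\mu N^{3/2}$. Both ordering costs are $O(N)$. ∎

## V. Conclusions

Under Assumption A, we determined how many budgets are needed to turn exact distributional information into a near-optimal plan for the inventory problem of [2]. For worst-case data and a fixed factor above $\chi$, the number has order $\ln^2N/\ln\ln N$. For randomly ordered data, $K$ budgets on consecutive blocks leave a worst loss of order $N^{3/(5\cdot4^K-2)}$ at any fixed confidence level. In both cases the lower bounds count only decreases, so they persist under sharper probability bounds and under any number of budget increases.

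These results describe long horizons, and their constants are not meant to predict savings at a horizon such as the 30 periods tested in [2]. We have not determined the exact worst-case exponent for each fixed $K\ge2$, or the leading constant in Theorem III.1(a).
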